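\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{The modes of the variance-gamma ratio distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-12mm}

\begin{abstract}
Consider the ratio $Z=X/Y$ of independent variance-gamma random variables with zero location parameter, and let $m>-1/2$ be the shape parameter of $X$. Gaunt and Li suggested, on numerical evidence, that $Z$ is always unimodal. We show that this is false, and find two sharp thresholds that hold for every shape parameter of $Y$. The ratio is unimodal for all values of the skewness parameters if and only if $m\leq1/2$, and it has at least three modes for some of these values if and only if $1/2<m<7/2$. For $m\geq7/2$ it has exactly one mode up to a critical skewness of $X$, and exactly two modes beyond it. When $Y$ is symmetric, the modes are counted for every $m$. The results apply to the ratio of the covariances of two independent bivariate normal samples.
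\end{abstract}

\noindent{\bf AMS 2010 Subject Classification:} Primary 60E05; 62E15; Secondary 33C10

\section{Introduction}

We write $X\sim\mathrm{VG}(m,\alpha,\beta,0)$, where $m>-1/2$ and $0\leq|\beta|<\alpha$, if $X$ follows the variance-gamma (VG) distribution with zero location parameter. Its probability density function (PDF) is
\begin{equation}\label{vgpdf}
f_X(x)=\frac{(\alpha^2-\beta^2)^{m+1/2}}{\sqrt{\pi}(2\alpha)^m\Gamma(m+1/2)}\,\e^{\beta x}|x|^mK_m(\alpha|x|),\quad x\in\mathbb{R},
\end{equation}
with $K_m$ the modified Bessel function of the second kind (see Appendix \ref{appa}). The distribution is a standard model for log-returns \cite{mcc98}, and is also the law of a normal sample covariance; see \cite{fgs,kkp01} for surveys. Its shape is well understood. The PDF is unimodal, and it is log-concave precisely when $m\geq1/2$; see \cite{yu}, and \cite{go26} for recent extensions. Bounds for the mode are given in \cite{gm21}.

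Let $Z=X/Y$, where $X\sim\mathrm{VG}(m,\alpha_1,\beta_1,0)$ and $Y\sim\mathrm{VG}(n,\alpha_2,\beta_2,0)$ are independent. For $\beta_1=\beta_2=0$, Nadarajah and Kotz \cite{nk06} found the PDF of $Z$ and showed it to be unimodal. Gaunt and Li \cite{gl23} obtained the PDF in general, as a double series of hypergeometric functions. In Section 2.3 of their paper they report numerical evidence that $Z$ is unimodal for all parameter values, and leave this as an open problem.

The corresponding problem for normal random variables is classical. If $\xi_1,\xi_2$ are independent standard normal random variables, then $(\mu_1+\xi_1)/(\mu_2+\xi_2)$ may have one mode or two. Marsaglia \cite{m65,m06} computed the curve separating the two cases: there is one mode for $|\mu_1|\leq1$, and there are two once $|\mu_1|$ exceeds approximately $2.256$. The second mode matters in applications, as it represents a concentration of probability at values of the wrong sign. Similar bimodality has been studied for instrumental variable estimators \cite{f06,p06}. For the normal ratio one can work from a closed-form PDF, whereas the series of \cite{gl23} gives little information about shape.

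In this paper, we settle the problem of \cite{gl23} in the negative and describe what happens instead (Theorem \ref{main}). Unimodality always holds for $m\leq1/2$. For each $m>1/2$ it fails when $X$ is sufficiently skewed, simultaneously for all VG denominators with zero location parameter. For $m\geq7/2$ we prove the analogue of Marsaglia's picture: a single critical skewness separates the PDFs with one mode from those with two. The constant $7/2$ is sharp, because for every $1/2<m<7/2$ and every $n$ there are VG ratios with three modes. In this last range our count is complete when $Y$ is symmetric. For skewed $Y$ it is complete on one half-line, but only partial on the other; see Remark \ref{open}.

The main step is to show that, on the half-line where the secondary mode appears, every degenerate critical point of the PDF has a third derivative of the same sign (Proposition \ref{third}). We count sign changes in the manner of \cite{karlin,yu}, but the variation diminishing theorem does not apply directly, because a skewed denominator contributes different kernels on its two half-lines. We use two likelihood ratio comparisons and a Cram\'er--Rao bound instead. The constant $7/2$ comes from a concavity property of a ratio of Bessel functions (Lemma \ref{concave}).

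\section{The modes of the variance-gamma ratio distribution}

\subsection{Number of modes}

By a mode we mean a local maximum of the PDF $f_Z$, the origin being included if $f_Z$ is infinite there. Changing the sign of $\beta_1$ or $\beta_2$ reflects $f_Z$, so we may suppose that $\beta_1,\beta_2\geq0$. Throughout, we let $b_i=\beta_i/\alpha_i\in[0,1)$, $i=1,2$, and
\[
\tau_m=1\quad\text{for }m\leq3/2,\qquad \tau_m=(2m-2)^{-1/2}\quad\text{for }m>3/2.
\]

\begin{theorem}\label{main}
Let $m,n>-1/2$ and $0\leq\beta_i<\alpha_i$, $i=1,2$. Let $Z=X/Y$, where $X\sim\mathrm{VG}(m,\alpha_1,\beta_1,0)$ and $Y\sim\mathrm{VG}(n,\alpha_2,\beta_2,0)$ are independent.

\vspace{2mm}

\noindent 1. Suppose $m\leq1/2$ or $b_1=0$. Then the origin is the only mode.

\vspace{2mm}

\noindent 2. Suppose $m>1/2$. Then there exists $b_*=b_*(m,n,b_2)\in(0,1)$ such that $f_Z$ has no mode in $(-\infty,0)$ if $b_1\leq b_*$, and exactly one if $b_1>b_*$. In the latter case it also has a mode in $(0,\infty)$. Moreover,
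\begin{equation}\label{unif}
\sup\{b_*(m,n,b_2):n>-1/2,\ 0\leq b_2<1\}<1.
\end{equation}

\noindent 3. Suppose $m\geq7/2$. Then $f_Z$ has exactly one mode if $b_1\leq b_*$, and exactly two if $b_1>b_*$. We have $b_*\geq\tau_m$, with equality if $b_2=0$.

\vspace{2mm}

\noindent 4. Suppose $1/2<m<7/2$. If $b_2=0$, then $b_*<\tau_m$ and the number of modes is
\[
1\ \text{ for }b_1\leq b_*,\qquad 3\ \text{ for }b_*<b_1<\tau_m,\qquad 2\ \text{ for }b_1\geq\tau_m.
\]
If $b_2>0$ and $b_1\geq\tau_m$, then there is exactly one mode for $b_1\leq b_*$, and there are exactly two for $b_1>b_*$.
\end{theorem}

The following corollary is immediate.

\begin{corollary}\label{cor}
Fix $m,n>-1/2$ and $\alpha_1,\alpha_2>0$. Then $Z$ is unimodal for all admissible $\beta_1,\beta_2$ if and only if $m\leq1/2$. It has at least three modes for some admissible $\beta_1,\beta_2$ if and only if $1/2<m<7/2$.
\end{corollary}

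\begin{remark}
For an elementary example, take $m=3/2$, $n=1/2$, $\alpha_1=\alpha_2=1$, $\beta_1=0.9$ and $\beta_2=0$. By (\ref{f0}) below, $f_Z(z)$ is proportional to
\[
g(z)=\frac{1+2.1|z|}{(1+0.1|z|)^3}+\frac{1+3.9|z|}{(1+1.9|z|)^3}.
\]
Here $g(z)=2-1.14z^2+O(|z|^3)$ as $z\to0$, whilst $g(\pm4)>3$. The origin is therefore a mode, and the global maximum is attained at two other points. Thus unimodality fails even if it is only taken to mean uniqueness of the global maximum.
\end{remark}

\begin{remark}
For $m\geq7/2$ and $b_1=\tau_m$ we have $(\E[X])^2/\mathrm{Var}(X)=(2m+1)/(2m-1)$, which tends to $1$ as $m\to\infty$. The bound $b_*\geq\tau_m$ thus corresponds to Marsaglia's constant $1$, and the supremum in (\ref{unif}) plays the role of his constant $2.256$.
\end{remark}

\begin{remark}\label{open}
Strict local maxima survive small perturbations, so at least three modes also occur for small $b_2>0$ whenever $1/2<m<7/2$. The one count not supplied by Theorem \ref{main} is that of the modes in $(0,\infty)$ when $1/2<m<7/2$, $b_2>0$ and $0<b_1<\tau_m$. We expect that there are at most two, so that $Z$ never has more than three modes, but we have not proved this.
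\end{remark}

\subsection{Derivatives of the density}

By rescaling, we take $\alpha_1=\alpha_2=1$. We shall use the functions
\[
k_\nu(x)=x^\nu K_\nu(x),\qquad r_\nu(x)=\frac{K_{\nu-1}(x)}{K_\nu(x)}=-\frac{k_\nu'(x)}{k_\nu(x)},\qquad q_\nu(x)=xr_\nu(x).
\]
Their monotonicity and convexity properties are collected in Lemma \ref{bessel}, and will be used freely.

Let $b\in[0,1]$, $c\in(-1,1)$ and $z>0$. The value $b=1$ is needed only in Section \ref{secproof}. For $y>0$, put
\[
x=zy,\qquad \lambda=bz+c,\qquad \omega=\lambda/z,\qquad v=\lambda y=\omega x,
\]
and abbreviate $r=r_m(x)$ and $q=q_n(y)$. Define
\begin{equation}\label{f0}
f(z)=\int_0^\infty p(y)\dd y,\qquad p(y)=y\cosh(v)k_m(x)k_n(y).
\end{equation}
Since $f_Z(z)=\int_{\mathbb{R}}|y|f_X(zy)f_Y(y)\dd y$, the function $f(z)$ is a constant multiple of $f_Z(z)$ if $(b,c)=(b_1,b_2)$, and of $f_Z(-z)$ if $(b,c)=(b_1,-b_2)$. The negative half-line therefore corresponds to $c\leq0$. As $|\lambda|<1+z$, the integrand decays exponentially, locally uniformly in $(z,b,c)$. Hence $f$ is analytic on $(0,\infty)$ and may be differentiated under the integral sign.

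From now on, integrals without limits are over $y\in(0,\infty)$, and primes on functions of $y$ denote $y$-derivatives with $z$ fixed. Let
\begin{align*}
A&=b\tanh v-r,& \sigma&=ypA,& w&=y^3(b+r)\e^{-v}k_m(x)k_n(y),\\
P&=q-cy\tanh v,& R&=q-cy.
\end{align*}
Direct differentiation gives
\begin{equation}\label{dp}
yp'=p(1+xA-P),\qquad (yp)'=z\sigma+p(2-P).
\end{equation}
Since $yp$ vanishes at $0$ and $\infty$, we obtain
\begin{equation}\label{f1}
f'(z)=\int\sigma=\frac1z\int p(P-2).
\end{equation}

For the higher derivatives, let $h(y)=\e^{cy}k_n(y)$, so that $yh'=-Rh$, and take $x$ as the variable of integration:
\begin{equation}\label{fx}
z^3f'(z)=\frac12\int_0^\infty x^2k_m(x)h(x/z)\big[(b-r)\e^{bx}-(b+r)\e^{-bx-2cx/z}\big]\dd x.
\end{equation}
Under this integral, $-z\,\mathrm{d}/\mathrm{d}z$ acts as $y\,\partial/\partial y$ with $x$ held fixed. Applying it once and twice, and then returning to the variable $y$, we find that
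\begin{align}
-zf''(z)&=\int(cw-R\sigma)&&\text{if }f'(z)=0,\label{f2}\\
z^2f'''(z)&=\int\big[(R^2-yR')\sigma+c(1-2q)w\big]&&\text{if }f'(z)=f''(z)=0.\label{f3}
\end{align}

For the rest of this subsection, let $m>1/2$ and $0<b<1$. If $\lambda\leq0$ then $A<0$ and $f'(z)<0$, so suppose that $\lambda>0$. Put
\[
U=\frac xr=\frac{k_m(x)}{k_{m-1}(x)},\qquad D=\frac{x}{r}\frac{\mathrm{d}r}{\mathrm{d}x},\qquad G=\frac{b\sinh v}{r}-\cosh v.
\]
Then
\begin{equation}\label{sigG}
A=\frac{rG}{\cosh v},\qquad \sigma=zy^3k_{m-1}(x)k_n(y)G,\qquad G(0+)=b\omega\max\{2m-2,0\}-1.
\end{equation}
By Lemma \ref{concave}, $G$ is a strictly concave function of $\cosh v$, whose slope tends to $b-1<0$. We record three consequences.

\vspace{2mm}

\noindent (G1) As a function of $y^2$, $G$ is first increasing (possibly on an empty interval) and then concave. This holds because $\cosh v$ is increasing and convex in $y^2$.

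\vspace{2mm}

\noindent (G2) If $f'(z)=0$, then $\{A>0\}$ is a non-empty bounded interval, and $A<0$ off its closure. If $y_1$ is its right endpoint, then $A'<0$ on $[y_1,\infty)$. To see the last claim, write $t=\cosh v$, and let $t_1$ correspond to $y_1$. Concavity gives $t\,\mathrm{d}G/\mathrm{d}t-G\leq t_1\,\mathrm{d}G/\mathrm{d}t<0$ for $t\geq t_1$. Thus $G/t$ is non-positive with negative derivative, whilst $r$ is positive and increasing.

\vspace{2mm}

\noindent (G3) Let $m>3/2$ and $b=\omega=\tau_m$. By (\ref{U}), $G=(1+\tau_m^2q_{m-1}(x))\sinh(v)/v-\cosh v$, and so
\begin{equation}\label{seven}
G(0+)=0,\qquad\lim_{x\downarrow0}\frac{G}{x^2}=\tau_m^2\bigg(\frac{1}{\max\{2m-4,0\}}-\frac13\bigg),
\end{equation}
where $1/0=\infty$. This limit is positive if and only if $m<7/2$. For $m\geq7/2$, strict concavity forces $G<0$, that is,
\begin{equation}\label{tanh}
\tau_m\tanh(\tau_mx)<r_m(x),\qquad x>0,\ m\geq7/2.
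\end{equation}

\subsection{Critical points of the density}

The next two propositions deal with the positive and the negative half-line, respectively.

\begin{proposition}\label{second}
Let $m>1/2$, $n>-1/2$, $0<b<1$ and $0\leq c<1$. Suppose that $m\geq7/2$ or $b\geq\tau_m$. If $z>0$ and $f'(z)=0$, then $f''(z)<0$.
\end{proposition}

\begin{proposition}\label{third}
Let $m>1/2$, $n>-1/2$, $0<b<1$ and $-1<c\leq0$. If $z>0$ and $f'(z)=f''(z)=0$, then $f'''(z)<0$.
\end{proposition}

\noindent\emph{Proof of Proposition \ref{second}.} The hypotheses imply that $m>3/2$ and $\omega\geq b$. We claim that $b\omega\geq\tau_m^2$. This is clear if $b\geq\tau_m$. If $m\geq7/2$ and $s:=\sqrt{b\omega}<\tau_m$, then $s\leq\omega$ and (\ref{tanh}) give
\[
b\tanh(\omega x)=s^2\tanh(\omega x)/\omega\leq s\tanh(sx)<r,
\]
which contradicts $f'(z)=0$. Hence $G(0+)\geq0$, so that $A>0$ on the whole of $(0,y_1)$.

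By (\ref{f2}), it suffices to show that $\int R\sigma<0$. There is $y_2\geq0$ such that $R=y(r_n(y)-c)$ is negative on $(0,y_2)$, and positive and strictly increasing on $(y_2,\infty)$. Indeed, $r_n$ increases from $0$ to $1$ if $n>1/2$, and we can take $y_2=0$ if $n\leq1/2$, since then $q'\geq1$. If $y_1\geq y_2$, then $\int R\sigma=\int(R-R(y_1))\sigma<0$.

If $y_1<y_2$, let $\delta=-y_2A(y_2)>0$. By (G2), $yA+\delta$ has the sign of $y_2-y$, so that $R(yA+\delta)\leq0$ and $\int R\sigma\leq-\delta\int pR$. Now $0\leq cy\leq v$, and so $R=P-cy(1-\tanh v)>P-1$. It follows from (\ref{f1}) that $\int pR>\int p>0$. \hfill$\Box$

\vspace{3mm}

We need a lemma for the proof of Proposition \ref{third}. At a critical point $z$, let
\[
\Phi(y)=\int_0^y\sigma(t)\dd t.
\]
Then $\Phi(y)=O(y^2)$ as $y\downarrow0$, and $\Phi$ decays exponentially at infinity. By (G2), there is $y_0\in[0,y_1)$ such that $\Phi<0$ on $(0,y_0)$ and $\Phi>0$ on $(y_0,\infty)$. Also, $A>0$ on $(y_0,y_1)$.

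\begin{lemma}\label{mlr}
Let $m>1/2$, $n>-1/2$, $0<b<1$ and $-1<c\leq0$, and suppose that $f'(z)=0$. Then $\Phi/(yw)$ and $\Phi/p$ are non-decreasing on $(y_0,\infty)$.
\end{lemma}

\begin{proof}
We shall twice use the following observation. Suppose that, as functions of $y^2$ on an interval, $g_1$ is first increasing and then concave, and $g_2$ is increasing and concave. Then $g_1+g_2$ is first increasing and then concave, so it cannot take the signs $+,-,+$ in that order.

\vspace{2mm}

\noindent\emph{Step 1: an auxiliary weight.} Let $W_1=y^4k_{m-1}(x)k_n(y)$. For $C>0$, (\ref{sigG}) gives
\[
(\Phi-CW_1)'=y^3k_{m-1}(x)k_n(y)\big[zG+C(q_{m-1}(x)+q-4)\big].
\]
By (G1) and the observation, this derivative cannot take the signs $+,-,+$. As $\Phi-CW_1$ vanishes at $0$ and $\infty$, it cannot be positive at one point and negative at a later one. Since $C>0$ is arbitrary, $\Phi/W_1$ is non-decreasing on $(y_0,\infty)$.

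\vspace{2mm}

\noindent\emph{Step 2: the weight $yw$.} Let $V=b\omega U$. Where $A>0$ we have $V>v\coth v>1$. Since $U$ is increasing, $V>1$ on $(y_0,\infty)$. Fix $\bar y>y_0$. We show that $\Phi/(yw)$ has non-negative derivative at $\bar y$.

Suppose first that $1-D\leq v^2$ at $\bar y$. We have $yw/W_1=(V+v)\e^{-v}/\omega$ and $yU'=(1-D)U$, and so
\[
y\Big(\log\frac{yw}{W_1}\Big)'=\frac{(1-D)V-v(V+v-1)}{V+v}.
\]
At $\bar y$ the numerator is non-positive. For $v\geq1$ this is because $D>0$, and for $v<1$ the numerator is at most $-v(1-v)(V-1)$. The claim now follows from Step 1.

Suppose next that $1-D>v^2$ at $\bar y$. As $U$ is concave in $x^2$, the function $(1-D)/x^2=2\,\mathrm{d}(\log U)/\mathrm{d}(x^2)$ is decreasing. Thus $1-D>v^2\geq v\tanh v$ on $(0,\bar y]$. On this interval $\cosh(v)/U$ is therefore decreasing, and $G/U=b\sinh(v)/x-\cosh(v)/U$ is increasing. Let $W_2=y^4k_m(x)k_n(y)$ and $C=\Phi(\bar y)/W_2(\bar y)>0$. Then
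\[
(\Phi-CW_2)'=y^3k_m(x)k_n(y)\big[zG/U+C(q_m(x)+q-4)\big].
\]
This has zero integral over $(0,\bar y)$ and the bracket is increasing there, so it is positive at $\bar y$. Hence $(\Phi/W_2)'(\bar y)>0$. The claim follows because, at $\bar y$,
\[
y\Big(\log\frac{yw}{W_2}\Big)'=\frac{Dr}{b+r}-v<\frac rb-v=v\Big(\frac1V-1\Big)<0.
\]

\noindent\emph{Step 3: the weight $p$.} Let $\psi=z\Phi/p$. Since $c\leq0$ and $v\tanh v$ is increasing and concave in $v^2$, the function $P$ is strictly increasing and concave in $y^2$. As $\int p(2-P)=0$, integrating (\ref{dp}) gives
\begin{equation}\label{psiy}
z\Phi(y)=yp(y)-\int_0^yp(t)(2-P(t))\dd t<yp(y),\qquad\text{that is,}\quad\psi(y)<y.
\end{equation}
Also, $y(\log(W_1/p))'=2+D-v\tanh v>0$ for $v\leq2$. By Step 1, $\psi$ is strictly increasing on $\{y>y_0,\ v\leq2\}$. It remains to consider $y\geq y_*:=\max\{y_0,3/(2\lambda)\}$.

The analytic function $\psi$ is strictly increasing immediately to the right of $y_*$, either by what was just shown or because $\psi(y_*)=0$. Suppose that it fails to be non-decreasing on $[y_*,\infty)$, and let $t_2>y_*$ be its first local maximum. Taking $C>0$ slightly smaller than $\psi(t_2)$, we find $y_*<t_1<t_2<t_3$ with $\psi(t_1)=C>\psi(t_3)$. By (\ref{psiy}), $t_1>C$. The function $z\Phi-Cp$ is zero at $t_1$, positive at $t_2$, negative at $t_3$ and zero at infinity. Its derivative therefore takes the signs $+,-,+$ on $(t_1,\infty)$. By (\ref{dp}), this derivative is
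\begin{equation}\label{Bder}
(p/y)\big[B+C(P-1)\big],\qquad\text{where }B=(y-C)a,\quad a=xA.
\end{equation}

Now $a=(b/\omega)v\tanh v-q_m(x)$ is concave on $(t_1,\infty)$, because $q_m$ is convex and $v\tanh v$ is concave for $v\geq3/2$. Hence, on this interval,
\[
yB''-B'=y(y-C)a''+(y+C)a'-a\leq(y+C)a'-a.
\]
The right-hand side is negative wherever $B'=a+(y-C)a'\leq0$. Indeed, if $y<y_1$ then $a>0$, and so $a'<0$. If $y\geq y_1$ then $a\leq0$ and $ya'-a=xyA'<0$ by (G2), so that again $a'<0$. Thus $(B'/y)'<0$ wherever $B'\leq0$, which shows that $B$ is first increasing and then concave as a function of $y^2$. By the observation, (\ref{Bder}) cannot take the signs $+,-,+$, and we have a contradiction.
\end{proof}

\noindent\emph{Proof of Proposition \ref{third}.} Here $R=q+|c|y$ and $R'>0$. Let $\E$ denote expectation under the probability density proportional to $w$, and put
\[
\bar q=\E[q],\qquad Q=R-\frac{yq''}{2R'}.
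\]
Integrating by parts in (\ref{f2}) and (\ref{f3}), we obtain
\begin{equation}\label{parts}
\int\Phi R'=|c|\int w\geq0,\qquad z^2f'''(z)=-2\int\Phi R'(Q-\bar q).
\end{equation}
Let $d=n-1/2$. Set $\kappa_0=-d$ if $n\leq1/2$, and $\kappa_0=3/2$ if $n>1/2$, and let $\kappa=\max\{\bar q,\kappa_0\}$. By (\ref{parts}), it suffices to prove that
\begin{equation}\label{goal}
\int\Phi R'(Q-\kappa)>0.
\end{equation}

\noindent\emph{Step 1: $Q'>0$ wherever $Q\geq\kappa_0$.} By (\ref{q2}), $yq''/2=(q+d)q'-y$, and hence
\begin{equation}\label{Qd}
R'(Q+d)=y+|c|(R+d+yq').
\end{equation}
If $n\leq1/2$, the right-hand side has positive derivative and $R'$ is non-increasing, which proves the claim.

If $n>1/2$, let $\varepsilon=yq''/q'\in(0,1)$ and $\rho=q'/R'\in(0,1]$, so that $Q=R-\varepsilon\rho/2$. Since $\varepsilon/2=q+d-y/q'$ and $(y/q')'>0$, we have $\varepsilon'/2<q'$. Also, $\rho'=|c|\varepsilon\rho/(yR')$. As $R$ is convex and $R(0+)=0$, we have $yR'\geq R>3/2$ wherever $Q\geq3/2$. At such points,
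\[
Q'>R'-\rho q'-\frac{|c|\varepsilon^2\rho}{2yR'}\geq|c|-\frac{|c|}{3}\geq0.
\]

\noindent\emph{Step 2: a reduction.} As $Q\to\infty$, Step 1 provides $y_\kappa\geq0$ such that $Q<\kappa$ on $(0,y_\kappa)$, whilst $Q$ exceeds $\kappa$ and is strictly increasing on $(y_\kappa,\infty)$.

Suppose that $y_\kappa\leq y_0$. If $y_0=0$, then (\ref{goal}) is trivial. Otherwise $Q(y_0)\geq\kappa$, and $\Phi\,(Q-Q(y_0))>0$ except at $y_0$. Then (\ref{goal}) follows from $\int\Phi R'\geq0$.

Suppose that $y_\kappa>y_0$. Let $W$ be $p$ or $yw$, and put $C=\Phi(y_\kappa)/W(y_\kappa)>0$. Lemma \ref{mlr} gives $(\Phi-CW)(Q-\kappa)\geq0$ on $(0,\infty)$. It is therefore enough to show that, for one of the two choices of $W$,
\begin{equation}\label{goal2}
\int WR'(Q-\kappa)>0.
\end{equation}

\noindent\emph{Step 3: the case $\kappa=\kappa_0$.} Take $W=p$, and recall that $R\geq P$ and $\int p(P-2)=0$. If $n\leq1/2$, then $\int p(R+d)>0$ because $d>-1$, and (\ref{goal2}) follows from (\ref{Qd}). If $n>1/2$, then $Q-3/2>P-2$. Since $R'$ and $P$ are both increasing, $\int pR'(P-2)\geq0$, and (\ref{goal2}) again follows.

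\vspace{2mm}

\noindent\emph{Step 4: the case $\kappa=\bar q>\kappa_0$.} Take $W=yw$, and let $\Delta=\E[y^2q'']$. Since $R\geq q$ and $\mathrm{Cov}(y,q)\geq0$,
\[
\E[yR'(Q-\bar q)]\geq\mathrm{Cov}(yq',q)-\Delta/2.
\]
If $n\leq1/2$, the covariance is positive and $\Delta\leq0$, so (\ref{goal2}) holds.

Now let $n>1/2$, so that $\bar q>3/2$ and $\Delta>0$. Put $J=yq'-q$ and $H=q+J/3$. As $0<J'=yq''<q'$, the increments $s$ of $q$ and $t$ of $J$ over any interval satisfy $0\leq t\leq s$. Hence $(s+t/3)^2\leq s(s+t)$. Expressing covariances through two independent copies of $y$, we deduce that
\[
\mathrm{Cov}(yq',q)=\mathrm{Cov}(q+J,q)\geq\mathrm{Var}(H).
\]

We bound this variance by the Cram\'er--Rao argument. Let
\[
S=-y(\log(yw))'=v+q_m(x)+q-j-4,\qquad j=\frac{Dr}{b+r}.
\]
Integration by parts gives $\E[gS]=\E[yg']$ for $g=1$, $S$ and $H$. In particular, $\E[S]=0$. Each of $v$, $q_m(x)$ and $q$ satisfies $yg'\leq2g$. Moreover, $j\leq D$ and $yj'\geq yD'\geq-2D(1-D)$, by Lemma \ref{bessel}. Therefore
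\[
yS'\leq2S+8+2j-yj'\leq2S+8+4D-2D^2\leq2S+10,
\]
and so $\E[S^2]\leq10$. By Lemma \ref{bessel} we also have $J\geq y^2q''/2$, so that
\[
yH'=q+J+y^2q''/3\geq q+5y^2q''/6.
\]
The Cauchy--Schwarz inequality now yields
\[
\mathrm{Var}(H)\geq\frac{(\E[yH'])^2}{\E[S^2]}\geq\frac{(\bar q+5\Delta/6)^2}{10}\geq\frac{\bar q\Delta}{3}>\frac\Delta2.
\]
This proves (\ref{goal2}), and with it the proposition. \hfill$\Box$

\subsection{Proof of Theorem \ref{main}}\label{secproof}

\noindent\emph{Proof of part 1.} If $m\leq1/2$, then $r\geq1>b$. In this case, and also when $b=0$, we have $A<0$. Hence $f'<0$ for both signs of $c$. (This part also follows from Khinchine's representation \cite{dj88}, since $X$ then has mode $0$.) \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of part 2.} Fix $c=-b_2$, and write $f_b$ to show the dependence on $b\in(0,1]$. We first establish two facts.

\vspace{2mm}

\noindent (a) \emph{If $f_b'(z)\geq0$, then $f_{b'}'(z)>0$ for all $b'\in(b,1]$.} The hypothesis forces $\lambda>0$. By (\ref{f1}), $2+zf'(z)/f(z)$ is the mean of $P=q+|c|y\tanh(\lambda y)$ under the density proportional to $p$. The function $P$ is strictly increasing in $y$ and non-decreasing in $\lambda$. For $\lambda'>\lambda$, the likelihood ratio $\cosh(\lambda'y)/\cosh(\lambda y)$ is strictly increasing in $y$. The mean is therefore strictly increasing in $\lambda$, and hence in $b$.

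\vspace{2mm}

\noindent (b) \emph{If $f_1'(z_1)>0$, then $f_1'>0$ on $[z_1,\infty)$.} At a zero of $f_1'$ we have $\lambda>0$, and Lemma \ref{concave} shows that $G$ is strictly increasing. Thus $\sigma$ changes sign once, from negative to positive, and $\int R\sigma>0$. By (\ref{f2}), $f_1''>0$ at every zero of $f_1'$, which proves (b).

\vspace{2mm}

We now show that $\Omega_b=\{z>0:f_b'(z)>0\}$ is an interval for $b<1$. If it is not, there are $z_1<z_2<z_3$ with $z_1,z_3\in\Omega_b$ and $z_2\notin\Omega_b$. By (a) and (b), $f_1'>0$ on $[z_1,z_3]$. By continuity, there is $b'\in[b,1)$ for which the minimum of $f_{b'}'$ over $[z_1,z_3]$ is zero. By (a), this minimum is attained at an interior point. At that point $f_{b'}'=f_{b'}''=0$ and $f_{b'}'''\geq0$, contrary to Proposition \ref{third}.

The interval $\Omega_b$ is bounded, because $f_b$ is positive and integrable. Since $f_b$ is analytic and non-constant, it has exactly one mode in $(0,\infty)$ if $\Omega_b\neq\emptyset$, and none otherwise. By (a) and continuity, $\{b\in(0,1):\Omega_b\neq\emptyset\}=(b_*,1)$ for some $b_*\in[0,1]$. We have $b_*>0$, because $A\leq b\tanh x-r$ and $r_m(x)/\tanh x$ is bounded away from zero.

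We next prove (\ref{unif}). Let $L\geq8$ and $b\geq1/2$. The function $R$ increases from $\max\{-2n,0\}<1$ to infinity, so we can choose $z$ such that $R(L/z)=2$. Then $R(x/z)\geq x/L$ for $x\geq L$. For $n>1/2$ this follows from convexity, and for $n\leq1/2$ from the bounds $(1+|c|)y\leq R(y)\leq(1+|c|)y+1$. Consequently, $\eta(x)=h(x/z)/h(L/z)$ satisfies
\[
\eta(x)\geq1\ \ (x\leq L),\qquad \eta(x)\leq(L/x)^2\ \ (x>0),\qquad\eta(x)\leq\e^{1-x/L}\ \ (x\geq L).
\]
Also, $2|c|/z\leq4/L\leq b$. Writing $b-r=(1-r)-(1-b)$ in (\ref{fx}), we obtain
\begin{align*}
\frac{2z^3f_b'(z)}{h(L/z)}&\geq\int_0^Lx^2k_m(x)(1-r)\e^{bx}\dd x-2L^2\int_0^\infty k_m(x)\dd x\\
&\quad-(1-b)\int_0^\infty(L^2+x^2)k_m(x)\e^{x+1-x/L}\dd x.
\end{align*}
The right-hand side involves neither $n$ nor $c$. For $b=1$, (\ref{asy}) shows that its first term is of exact order $L^{m+3/2}$ as $L\to\infty$. As $m>1/2$, we can fix $L$ so that the right-hand side is positive at $b=1$, and hence for all $b$ close to $1$. This proves (\ref{unif}), and in particular that $b_*<1$.

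Finally, $f_X$ has a bounded continuous derivative when $m>1/2$. Hence $f_Z$ is continuously differentiable on $\mathbb{R}$, and
\begin{equation}\label{origin}
f_Z'(0)=b_1f_X(0)\int_{\mathbb{R}}y|y|f_Y(y)\dd y>0\qquad\text{if }b_1,b_2>0.
\end{equation}
When $b_1>b_*$ there is thus a mode in $(0,\infty)$, by (\ref{origin}) if $b_2>0$ and by symmetry if $b_2=0$. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of parts 3 and 4.} By part 1, we may assume that $b_1>0$. If $m\geq7/2$, $c\leq0$ and $b\leq\tau_m$, then $A<0$ by (\ref{tanh}). Hence $b_*\geq\tau_m$ for $m\geq7/2$.

Let $b_2>0$, and suppose that $m\geq7/2$ or $b_1\geq\tau_m$. By (\ref{origin}) and Proposition \ref{second}, there is exactly one mode in $[0,\infty)$. The stated counts now follow from part 2.

Let $b_2=0$, so that $f_Z$ is even and $\omega=b=b_1$. If $b\leq b_*$, then $f$ is strictly decreasing and the origin is the only mode. If $b>b_*$, there are exactly two non-zero modes. It remains to find the sign of $f'(z)$ for small $z$. By (\ref{sigG}),
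\[
\frac{f'(z)}{z}=\int y^3k_n(y)\frac{k_m(x)G}{U},\qquad\lim_{x\downarrow0}\frac GU=b^2-\frac{1}{\max\{2m-2,0\}}.
\]
The factor $k_m(x)G/U$ depends only on $x$. It is bounded above, and is bounded if $m>1$. By Fatou's lemma, $f'(z)<0$ for small $z$ if $b<\tau_m$, and $f'(z)>0$ for small $z$ if $b>\tau_m$. For $m\geq7/2$, this gives $b_*=\tau_m$ and completes part 3.

If $1/2<m\leq3/2$, then $b_*<1=\tau_m$ by part 2. If $3/2<m<7/2$ and $b=\tau_m$, we write
\[
\frac{f'(z)}{z^3}=\int y^5k_n(y)\frac{k_{m-1}(x)G}{x^2}.
\]
By (\ref{seven}), the factor $k_{m-1}(x)G/x^2$ is bounded below and has a positive, possibly infinite, limit at $0$. Fatou's lemma gives $f'(z)>0$ for small $z$. Hence $b_*<\tau_m$, and the origin is not a mode when $b=\tau_m$. This completes part 4. \hfill$\Box$

\subsection{Ratio of sample covariances}

For $i=1,2$, let $(U_{ij},V_{ij})$, $1\leq j\leq N_i$, be bivariate normal with zero mean vector, standard deviations $\sigma_{U_i},\sigma_{V_i}$ and correlation coefficient $\rho_i\in(-1,1)$. Suppose that all of these vectors are independent. With $s_i=\sigma_{U_i}\sigma_{V_i}$, it is known \cite{g19} that
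\[
S_i=\sum_{j=1}^{N_i}U_{ij}V_{ij}\sim\mathrm{VG}\bigg(\frac{N_i-1}{2},\frac{1}{s_i(1-\rho_i^2)},\frac{\rho_i}{s_i(1-\rho_i^2)},0\bigg).
\]
Up to a constant factor, $T=S_1/S_2$ is the ratio of two sample covariances with $N_1$ and $N_2$ degrees of freedom, a statistic whose study goes back to \cite{h37}. Applying Theorem \ref{main} with $m=(N_1-1)/2$ and $b_i=|\rho_i|$ gives the following result.

\begin{corollary}
Let $N_1,N_2\geq1$.

\vspace{2mm}

\noindent 1. If $N_1\leq2$, then $T$ is unimodal with mode $0$.

\vspace{2mm}

\noindent 2. If $N_1\geq3$, there is $\bar\rho<1$, depending only on $N_1$, such that $T$ has a mode of each sign whenever $|\rho_1|>\bar\rho$.

\vspace{2mm}

\noindent 3. The statistic $T$ has at least three modes for some $\rho_1,\rho_2$ if and only if $3\leq N_1\leq7$.

\vspace{2mm}

\noindent 4. If $N_1\geq8$, then $T$ is unimodal for every $\rho_2$ if and only if $\rho_1^2\leq1/(N_1-3)$.
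\end{corollary}

\appendix

\section{Modified Bessel functions}\label{appa}

For $\nu\in\mathbb{R}$ and $x>0$, let $K_\nu(x)=\int_0^\infty\e^{-x\cosh t}\cosh(\nu t)\dd t$. In this appendix, primes denote $x$-derivatives and $\theta=x\,\mathrm{d}/\mathrm{d}x$. The differential equation, recurrence relation and limiting forms in \cite[Chapter 10]{olver} give
\begin{gather}
\theta q_\nu=q_\nu^2+2\nu q_\nu-x^2,\qquad q_\nu(0+)=\max\{-2\nu,0\},\label{ric}\\
x/r_\nu=x^2/q_\nu=q_{1-\nu}=2\nu-2+q_{\nu-1},\label{U}\\
k_\nu(x)\sim\sqrt{\pi/2}\,x^{\nu-1/2}\e^{-x},\qquad r_\nu(x)=1-(\nu-1/2)/x+O(x^{-2}),\qquad x\to\infty.\label{asy}
\end{gather}
Deducing monotonicity properties from the Riccati equation (\ref{ric}) is an established technique, and several parts of the next lemma are known; see \cite{segura} and the references therein. We give a full proof.

\begin{lemma}\label{bessel}
Write $q=q_\nu$ and $r=r_\nu$.

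\vspace{2mm}

\noindent 1. For all $\nu\in\mathbb{R}$, we have $q'>0$ and $xq''<q'$. Thus $q$ is strictly concave in $x^2$, and $xq'<2q$. Also, $(xq')'>0$.

\vspace{2mm}

\noindent 2. If $|\nu|\leq1/2$, then $q'\geq1$, $q''\leq0$ and $x\leq q\leq x+1$.

\vspace{2mm}

\noindent 3. If $\nu>1/2$, then $q''>0$, $r$ increases from $0$ to $1$, and $D=xr'/r$ satisfies
\[
0<D<1,\qquad 0<-\theta D<2D(1-D).
\]
Moreover, $x^2q''\leq2(xq'-q)$.
\end{lemma}

\begin{proof}
We use the following sign principle. Suppose that $g$ grows at most polynomially and $\theta g=ag+s$, where $a$ is continuous, $a(x)\sim2x$ as $x\to\infty$, and $s$ has constant strict sign. Then $g$ has the opposite strict sign, because $g(x)\exp(-\int_1^xa(t)\dd t/t)$ is strictly monotone and tends to $0$. Every function to which we apply this grows at most polynomially, by (\ref{ric}) and (\ref{asy}).

\vspace{2mm}

\noindent 1. Let $g=\theta q$. Differentiating (\ref{ric}) gives
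\begin{align*}
\theta g&=2(q+\nu)g-2x^2,\\
\theta(\theta g-2g)&=2(q+\nu)(\theta g-2g)+2g^2,\\
\theta(\theta g)&=2(q+\nu+1)\theta g+2g\big(g-2(q+\nu)\big).
\end{align*}
The first two equations give $g>0$ and $x^2q''-xq'=\theta g-2g<0$. Both $q$ and $q+\nu=-xK_\nu'/K_\nu$ are positive and strictly concave in $x^2$, so $g<2q$ and $g<2(q+\nu)$. The third equation now gives $\theta g>0$.

\vspace{2mm}

\noindent 2. The cases $q_{1/2}=x$ and $q_{-1/2}=x+1$ are trivial. For $\nu\neq\pm1/2$, let $d=\nu-1/2$ and $\ell=q+d-x$. Then
\begin{align}
\theta\ell&=(q+d+x+1)\ell-(\nu^2-1/4),\nonumber\\
\theta(q'-1)&=xq''=2(q+d)q'-2x=2(q+d)(q'-1)+2\ell,\label{q2}\\
\theta q''&=(2q+2d-1)q''+2\big((q')^2-1\big).\nonumber
\end{align}
(These identities also hold for $\nu=\pm1/2$.) Successively, $\ell$, $1-q'$ and $q''$ are seen to have the sign of $\nu^2-1/4$. Part 2 follows, as does the inequality $q''>0$ in part 3.

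\vspace{2mm}

\noindent 3. We have $D=\theta q/q-1$. This is positive because $q$ is strictly convex with $q(0+)=0$, and it is less than $1$ by part 1. The limits of $r$ follow from the limiting forms of $K_\nu$. Let $\Sigma=q+x/r$. By (\ref{ric}), $D=q-x/r+2d$, and hence
\[
\theta D=D(\Sigma+1)-2d,\qquad\theta\Sigma=(1+D)q+(1-D)x/r=\Sigma+D(D-2d).
\]
In particular $\theta\Sigma>0$, and the equation $\theta(\theta D)=(\Sigma+1)\theta D+D\,\theta\Sigma$ gives $\theta D<0$. Now put $\varphi=\theta D+2D(1-D)$. On eliminating $d$ by means of $2d=D(\Sigma+1)-\theta D$, we find that
\[
\theta\varphi=\big[\Sigma+(1-D)(3-D)\big]\varphi-D(1-D)^2\big[\Sigma+2(3-D)\big].
\]
Hence $\varphi>0$. Finally, $x^2q''=\theta(Dq)=(\theta D+D+D^2)q\leq2Dq=2(xq'-q)$.
\end{proof}

\begin{lemma}\label{concave}
Let $\nu>1/2$ and $\omega>0$. Then, for $x>0$, $\sinh(\omega x)/r_\nu(x)$ is a strictly concave function of $\cosh(\omega x)$, and its slope tends to $1$ as $x\to\infty$.
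\end{lemma}

\begin{proof}
Let $v=\omega x$ and $u=v/\sinh v$, and let $r$ and $D$ be as in Lemma \ref{bessel}. The slope is $\chi=(v\coth v-D)/(vr)$, which tends to $1$. By part 3 of that lemma,
\begin{align*}
vr\,\theta\chi&=-u^2-\theta D-Dv\coth v+D(1+D)\\
&<-(u-D)^2-D(2u+v\coth v-3).
\end{align*}
The last bracket is positive by the hyperbolic Cusa--Huygens inequality $v(2+\cosh v)>3\sinh v$, which follows on comparing power series. Thus $\chi$ is strictly decreasing.
\end{proof}

\end{document}
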